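# Structured Optimal Control of Unidirectional Platoons With Few Subcontroller Types: Worst-Case Growth Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—A unidirectional platoon of $N$ identical, stable, discrete-time linear subsystems is considered. Its subcontrollers are linear and time-invariant, have arbitrary order, and may send any number of signals downstream. Identical subcontrollers give the Toeplitz triangular structure of Qi, Salapaka, Voulgaris, and Khammash. This paper studies how much can be gained by allowing $k$ different types. The cost combines closed-loop $\ell_1$, $\mathcal H_2$, and $\mathcal H_\infty$ norms with the $\ell_1$ norm of the Youla–Kucera parameter. Suppose that the open-loop growth rate per subsystem is at most $\rho>1$, and that the optimal cost with unrestricted types is $O(N^\alpha)$, where $0<\alpha\le1$. It is shown that the optimal cost is at most $\rho^{\alpha N+o(N)}$ with one type. With a fixed number $k\ge2$ of suitably arranged types it is at most $N^{\alpha\beta_k+o(1)}$, where $\beta_k=1/(1-k^{-1/\ln\rho})$. For each $\rho$ and each rational $\alpha$ in this range, a single platoon attains all of these bounds. If the parameter is not penalized, the loss can be total. A nearest-neighbor example is given in which local static gains reject the disturbance exactly, while no controller with fewer than $N-2$ types improves on the open-loop $\ell_1$ norm.**

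***Index Terms*—Lower bounds, multiobjective control, platoons, Toeplitz structure.**

## NOMENCLATURE

- $\lambda$: Unit delay. A real rational transfer matrix is *stable* if it has no pole in $|\lambda|\le1$.
- $X[t]$: Coefficient of $\lambda^t$ in $X$.
- $\|X\|_1$: The $\ell_1$ norm, that is, the largest sum of the absolute impulse response coefficients in a scalar row. For a constant matrix it is the largest absolute row sum.
- $\|X\|_2$, $\|X\|_\infty$: The $\mathcal H_2$ and $\mathcal H_\infty$ norms.
- $\|X\|_*$: The norm $\sum_{d\ge0}\max_j\|X_{j+d,j}\|_1$ of a block lower triangular matrix with blocks $X_{ij}$, $1\le j\le i\le N$.
- $Z$: The $N\times N$ shift, with $Z_{i+1,i}=1$ and all other entries zero.
- $\Gamma$: The matrix $\operatorname{diag}(1,2,\dots,N)$.
- $C$: A constant that may change from line to line. It never depends on the platoon length, the controller, or the arrangement of types.

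The norm $\|\cdot\|_*$ is submultiplicative. If each block has $n$ rows, splitting $X$ into block diagonals gives

$$\|X\|_1\le\|X\|_*,\qquad \|X\|_\infty\le\sqrt n\,\|X\|_*,\qquad \|X\|_2\le\sqrt{nN}\,\|X\|_* .\tag{1}$$

Every plant and subcontroller below is causal, finite-dimensional, linear, and time-invariant.

## I. INTRODUCTION

When a large system is assembled from identical parts, it is natural to control it with identical parts. Qi, Salapaka, Voulgaris, and Khammash [1] showed that multiobjective synthesis is convex both for triangular controllers and for Toeplitz triangular controllers. They proposed the second structure for platoons of identical vehicles because it needs fewer building blocks. Their procedure approaches the optimum within either structure, after the $\ell_1$ norm of the Youla–Kucera parameter $Q$ has been bounded. It does not compare the two optima, and it does not say what a few more building blocks would buy.

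One might expect them to buy very little. For convex shift-invariant problems on a group or a half-line, averaging over translations yields an invariant controller that performs as well as a varying one. See Shamma and Dahleh [2] for time and Bamieh, Paganini, and Dahleh [3] for space. On a finite platoon, however, the averaging is only approximate.

Nonidentical controllers are known to help in prescribed local architectures. Identical predecessor-following controllers amplify disturbances exponentially [4]. Khatir and Davison [5] obtained string stability with PID gains that increase along the platoon, and Qiu *et al.* [6] recently reduced the required growth by cooperation. Barooah, Mehta, and Hespanha [7] improved stability margins by mistuning. Pates [8] removed the exponential amplification by giving each vehicle its own frequency band. These works restrict the form of the controller or the information available to it. In the structures of [1], every upstream measurement is available, the order is free, and the problem is convex. To our knowledge, the dependence of that optimum on the number of subcontroller types has not been determined.

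We determine its worst-case growth for stable vehicles whose optimal triangular cost, including $\|Q\|_1$, is at most linear in $N$. Take, for instance, an open loop that at most doubles signals from one vehicle to the next, and a triangular cost of order $N$. The worst-case optimal costs are then as follows.

| Number of types | 1 (Toeplitz) | 2 | 4 | $N$ (triangular) |
|---|---|---|---|---|
| Optimal cost | $2^{N+o(N)}$ | $N^{e/(e-1)+o(1)}$ | $N^{e^2/(e^2-1)+o(1)}$ | $\Theta(N)$ |

Thus the Toeplitz optimum can be improved exponentially by adding one building block. On the extremal platoon, no periodic arrangement of fixed period achieves this.

The exponents come from a question about words: how accurately can a short stretch of types reveal its own position? Its solution adapts the harmonic trade-off found in priority encoding transmission [9] and in harmonic broadcasting [10], [11]. It also uses markers and Gray codes, as positioning sequences do [12]. The upper bound on the cost starts from the averaging of [2], [3] and adds an exact correction.

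Section II describes the structures, and Section III parameterizes them. Section IV states the main theorem, which is proved in Section V. Section VI gives two examples whose open loops do not amplify along the platoon. Section VII discusses the scope of the results, and the Appendix solves the problem on words.

## II. CLASSES OF PLATOON STRUCTURES

### A. The Plant

A *vehicle* is a system

$$\begin{bmatrix}\xi_{i+1}\\ z_i\\ y_i\end{bmatrix}=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}\begin{bmatrix}\xi_i\\ w_i\\ u_i\end{bmatrix}\tag{2}$$

whose nine blocks are stable transfer matrices, with $D_{22}[0]=0$ for well-posedness. Here $w_i$, $z_i$, $u_i$, and $y_i$ are the exogenous input, regulated output, control, and measurement. The signal $\xi_i$ carries the physical coupling.

A platoon consists of copies $i=1,\dots,N$ of one vehicle, with $\xi_1=0$. Each of its four transfer matrices $G_{ab}$ is block lower triangular and Toeplitz, with $D_{ab}$ on the diagonal and $C_aA^{d-1}B_b$ on the $d$th subdiagonal. Its *growth rate* $\rho_0$ is the largest spectral radius of $A(\lambda)$ over $|\lambda|\le1$.

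### B. Controllers With a Pattern

A *subcontroller* maps $(\eta_i,y_i)$ to $(\eta_{i+1},u_i)$, where $\eta_i$ is the message from the predecessor and $\eta_1=0$. Its order, its coefficients, and the dimension of the message are arbitrary and may depend on $N$.

A *pattern* is a word $\sigma=\sigma_1\cdots\sigma_N$, whose letters are called *types*. A controller has pattern $\sigma$ if vehicles of the same type carry the same subcontroller.

Let $\mathcal S_\sigma$ consist of the block lower triangular matrices $X$ in which $X_{ij}$ depends only on the word $\sigma_j\cdots\sigma_i$. We use this notation for all block sizes, and for both numerical and transfer function entries. Such matrices are analogous to the pattern-equivariant functions of [13]. A constant pattern gives the Toeplitz triangular structure. A pattern with distinct letters gives the full triangular structure.

## III. CONTROLLER PARAMETERIZATION

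For stable platoons, the following lemma interpolates between [1, Lemmas 4.1 and 4.2]. It shows that synthesis is convex for every fixed pattern.

*Lemma 3.1:* The following statements are equivalent.

- $K$ is the transfer matrix of an internally stabilizing controller with pattern $\sigma$.
- $K=Q(I+G_{22}Q)^{-1}$ for a stable $Q\in\mathcal S_\sigma$.

In that case the closed-loop map is $R(Q)=G_{11}+G_{12}QG_{21}$, and it belongs to $\mathcal S_\sigma$.

*Proof:* The $(i,j)$ block of a sum, product, or inverse of block lower triangular matrices is determined by their principal submatrices on $\{j,\dots,i\}$. Hence these operations preserve $\mathcal S_\sigma$, which also contains every $G_{ab}$.

In a controller with pattern $\sigma$, the path from $y_j$ to $u_i$ passes only through subcontrollers $j,\dots,i$. Thus $K\in\mathcal S_\sigma$, and so $Q=K(I-G_{22}K)^{-1}\in\mathcal S_\sigma$. This matrix is a closed-loop map, so it is stable when $K$ is stabilizing.

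Conversely, let $Q\in\mathcal S_\sigma$ be stable. Write $Q_v$ for its block at a word $v$, with $Q_v=0$ if $v$ does not occur in $\sigma$. Let the message consist of a signal $\hat\xi_i$ and one slot for each nonempty word of length at most $N$. A subcontroller of type $a$ computes

$$\hat\xi_{i+1}=A\hat\xi_i+B_2u_i,\qquad \tilde y_i=y_i-C_2\hat\xi_i-D_{22}u_i .$$

It writes $\tilde y_i$ into outgoing slot $a$, copies each incoming slot $v$ of length less than $N$ into outgoing slot $va$, and sets the other slots to zero. Its control is the sum over $v$ of $Q_v$ applied to outgoing slot $v$.

These rules depend only on $a$, and they produce $u=Q(y-G_{22}u)$. All blocks are stable, and the loop broken at $u$ has zero transfer matrix. The interconnection is therefore internally stable. ∎

*Remark:* Multiplying each block $(i,j)$ by $\lambda^{i-j}$ preserves products, patterns, and all the norms above. Our results therefore carry over to the chains of [1], in which every link of the plant and the controller has an additional one-step delay.

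## IV. OPTIMAL PERFORMANCE WITH MULTIPLE OBJECTIVES AND FEW TYPES

Let $R^1,R^2,R^3$ be closed-loop channels, each obtained by selecting the same components of $w_i$ and $z_i$ at every vehicle. For fixed weights $c_1,c_2,c_3\ge0$, define

$$J(Q)=c_1\|R^1\|_1+c_2N^{-1/2}\|R^2\|_2+c_3\|R^3\|_\infty+\|Q\|_1 .\tag{3}$$

This is a penalized version of the auxiliary problem of [1], without time-domain templates and with the $\mathcal H_2$ norm normalized per vehicle.

Let $\nu(\sigma)$ be the infimum of $J$ over the stable $Q\in\mathcal S_\sigma$. Let $\nu_k(N)$ be the least value of $\nu(\sigma)$ over patterns of length $N$ with at most $k$ types. Then $\nu_1(N)$ is the Toeplitz optimum, and $\nu_\triangle(N):=\nu_N(N)$ is the triangular optimum.

### A. Main Result

For $\rho>1$ and $k\ge2$, put

$$\beta_k=\frac1{1-k^{-1/\ln\rho}} .$$

*Theorem 4.1:* Let $\rho>1$ and $0<\alpha\le1$.

1) Consider any vehicle (2) with $\rho_0\le\rho$ and any cost (3) for which $\nu_\triangle(N)=O(N^\alpha)$. Then, for every fixed $k\ge2$,

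$$\nu_1(N)\le\rho^{\alpha N+o(N)},\qquad \nu_k(N)\le N^{\alpha\beta_k+o(1)} .\tag{4}$$

2) If $\alpha$ is rational, there is a vehicle with $\rho_0=\rho$ for which $\nu_\triangle(N)=\Theta(N^\alpha)$ and all the bounds (4) hold with equality. This is so both for $J=\|R\|_1+\|Q\|_1$ and for $J=\|R\|_\infty+\|Q\|_1$.

### B. Auxiliary Problem on Words

For $1\le l\le N$, let $\Delta_\sigma(l)$ be the largest distance between the starting points of two occurrences in $\sigma$ of the same word of length $l$. Occurrences are contiguous and may overlap. Set $\Delta_\sigma(l)=0$ if no word of that length is repeated, and set $\Delta_\sigma(0)=N$. The function $\Delta_\sigma$ is nonincreasing. Define the *repetition index*

$$M_\rho(\sigma)=\max_{0\le l\le N}\rho^l\Delta_\sigma(l).$$

It is always at least $N$, with equality if the letters are distinct. A constant pattern has $\Delta_\sigma(l)=N-l$, so that

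$$\rho^{N-1}\le M_\rho(\sigma)\le C\rho^N\qquad(\sigma\text{ constant}).\tag{5}$$

*Lemma 4.1:* Fix $\rho>1$ and $k\ge2$. The least value of $M_\rho(\sigma)$ over patterns of length $N$ with at most $k$ types is $N^{\beta_k+o(1)}$.

*Proof:* The two inequalities are proved in the Appendix. ∎

## V. PROBLEM SOLUTION

We show that the repetition index governs the worst-case cost of each individual pattern.

### A. Lower Bounds

Let $\phi$ be a number or the delay $\lambda$, and put $F=\phi I-Z$. Since $\Gamma Z-Z\Gamma=Z$, we have

$$F(\Gamma+I)-\Gamma F=\phi I.\tag{6}$$

Position-dependent gains exploit this identity. The next lemma shows that patterned matrices can imitate it only by being large. It is similar in spirit to the fact that the identity is not a commutator of bounded operators [14].

Fix an index $a$. For a lower triangular matrix $X$ with scalar entries, let

$$\pi_i(X)=\sum_{j=a}^i\phi^{i-j}X_{ij}\quad(i\ge a),\qquad \pi_{a-1}(X)=0 .$$

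We have $(XF)_{ij}=\phi X_{ij}-X_{i,j+1}$ and $(FX)_{ij}=\phi X_{ij}-X_{i-1,j}$. Hence, for $i\ge a$,

$$\pi_i(I)=1,\qquad\pi_i(XF)=\phi^{i-a+1}X_{ia},\qquad \pi_i(FX)=\phi\big(\pi_i(X)-\pi_{i-1}(X)\big).\tag{7}$$

*Lemma 5.1:* Let $\phi=1/\rho$ with $\rho>1$, and let $\omega\in\mathbb C$. Let $V$ and $X$ be complex lower triangular $N\times N$ matrices with $X\in\mathcal S_\sigma$. If $E=\omega I+VF+FX$, then

$$|\omega|\le\|E\|_1+\frac{\max|V_{ij}|+\max|X_{ij}|}{(\rho-1)M_\rho(\sigma)} .$$

*Proof:* Choose $l$ attaining the maximum in $M_\rho(\sigma)$, and put $h=\Delta_\sigma(l)\ge1$. Choose $a$ so that the same word of length $l$ starts at $a$ and at $a+h$. If $l=0$, take $a=1$. Put $m=a+h+l-1\le N$. Summing (7) over the $h$ rows $a+l,\dots,m$ gives

$$\sum_{i=a+l}^m\pi_i(E)=h\omega+\sum_{i=a+l}^m\phi^{i-a+1}V_{ia}+\phi\big(\pi_m(X)-\pi_{m-h}(X)\big).$$

Because $X\in\mathcal S_\sigma$, we have $X_{m,m-d}=X_{m-h,m-h-d}$ for $0\le d<l$. The last term therefore equals $\sum_{d=l}^{h+l-1}\phi^{d+1}X_{m,m-d}$.

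Now $\sum_{d\ge l}\phi^{d+1}=\rho^{-l}/(\rho-1)$ and $|\pi_i(E)|\le\|E\|_1$. Dividing by $h$ completes the proof. ∎

We can now define the extremal vehicle. Write $\alpha=1-p/q$ with integers $0\le p<q$, and put $\phi=1/\rho$ and $g=1-\lambda$. With scalar signals, let

$$z_i=\rho z_{i-1}+g^pw_i+\rho u_i,\qquad y_i^1=\phi w_i-w_{i-1},\qquad y_i^2=g^qw_i .\tag{8}$$

Signals with index $0$ are zero. This is of the form (2) with $\xi_{i+1}=(z_i,w_i)$ and $A=\operatorname{diag}(\rho,0)$, so $\rho_0=\rho$. Here $G_{22}=0$ and $K=Q$. Writing $u=Q^1y^1+Q^2y^2$, we obtain

$$FR=\phi g^pI+Q^1F+g^qQ^2 .\tag{9}$$

*Theorem 5.1:* For the vehicle (8) and either cost in part 2) of Theorem 4.1, we have $\nu_\triangle(N)=\Theta(N^\alpha)$, and every pattern satisfies

$$\nu(\sigma)\ge\frac{\rho-1}{\rho^2}\,M_\rho(\sigma)^\alpha .\tag{10}$$

*Proof:* Let $Q\in\mathcal S_\sigma$ be stable, and put $M=M_\rho(\sigma)$. Evaluate (9) at a point of the unit circle where $|g|=M^{-1/q}$. Apply Lemma 5.1 with

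$$\omega=\phi g^p,\qquad V=Q^1,\qquad X=-R,\qquad E=-g^qQ^2 .$$

For either cost, $\max|V_{ij}|+\max|X_{ij}|\le J(Q)$ and $\|E\|_1\le J(Q)/M$. Thus

$$\phi M^{-p/q}\le\frac{\rho}{\rho-1}\,\frac{J(Q)}M ,$$

which is (10). In particular, $\nu_\triangle(N)$ is at least a constant times $N^\alpha$.

For the reverse inequality, put $\epsilon=N^{-1/q}$, $f_0=\epsilon/(\epsilon+g)$, and $f_1=1-f_0$. These filters are stable, with $\|f_0\|_1=1$, $\|f_1\|_1\le2$, and $gf_0=\epsilon f_1$. Expand $g^p=g^p(f_0+f_1)^q$, and observe that

$$g^pf_0^mf_1^{q-m}=\begin{cases}\epsilon^pf_0^{m-p}f_1^{q-m+p},&m\ge p,\\ g^q\,\epsilon^{p-q}f_0^{m+q-p}f_1^{p-m},&m<p.\end{cases}$$

Hence $g^p=\psi_1+g^q\psi_2$ for stable filters with $\|\psi_1\|_1\le CN^{\alpha-1}$ and $\|\psi_2\|_1\le CN^\alpha$.

Take $Q^1=\psi_1\Gamma$ and $Q^2=-\phi\psi_2I$. By (6) and (9), $R=\psi_1(\Gamma+I)$. Therefore $J(Q)\le CN^\alpha$. ∎

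*Remark:* If $\sigma$ has period $h<N$, then $\Delta_\sigma(N-h)\ge h$. By (10), the cost is at least a constant times $\rho^{\alpha(N-h)}$. Even $N/2$ types give exponential cost if the second half of the platoon repeats the first.

### B. Upper Bounds

We return to an arbitrary vehicle. For a block lower triangular matrix $X$ with $N+T-1$ block rows, define its windows and their average by

$$X^{(t)}=(X_{i+t,j+t})_{i,j=1}^N,\qquad \bar X=\frac1T\sum_{t=0}^{T-1}X^{(t)} .$$

Taking a window preserves products of triangular matrices, and it maps the long platoon to the short one. Hence $R(\bar Q)=\overline{R(Q)}$.

Averaging does not increase the $\ell_1$ or $\mathcal H_\infty$ norm. Each block lies in at most $\min(N,T)$ windows, so convexity also gives

$$\frac{\|\bar X\|_2^2}{N}\le\frac{\|X\|_2^2}{\max(N,T)}\le\frac{2\|X\|_2^2}{N+T-1}.$$

Consequently,

$$J(\bar Q)\le\sqrt2\,J(Q).\tag{11}$$

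The matrix $\bar Q$ varies slowly along its diagonals, but it need not belong to $\mathcal S_\sigma$. If it were rounded directly, the platoon could amplify the rounding error exponentially. We therefore round it in coordinates in which the error does not propagate.

*Lemma 5.2:* Fix a vehicle and $r>\max(1,\rho_0)$. Let $\sigma$ have length $N$, let $T\ge1$, and let $Q$ be a stable triangular parameter for the platoon of length $N+T-1$. Then there is a stable $\hat Q\in\mathcal S_\sigma$ with

$$\|\hat Q-\bar Q\|_*+\|R(\hat Q)-R(\bar Q)\|_*\le C\,\frac{M_r(\sigma)}T\,\|Q\|_1 ,$$

where $C$ depends only on the vehicle and $r$.

*Proof:* Let $\chi(s)=\det(I-sA)$. This is a polynomial in $s$ with stable scalar coefficients and constant term $1$. Its reciprocal $\sum_me_ms^m$ therefore has stable coefficients.

Choose $r_1$ with $\max(1,\rho_0)<r_1<r$. The function $\chi$ has no zero with $|\lambda|\le1$ and $|s|\le1/r_1$. By compactness, $1/\chi$ is analytic near $\{|\lambda|\le1+\epsilon,\ |s|\le1/r_1\}$ for some $\epsilon>0$. Cauchy's estimate gives $|e_m[t]|\le Cr_1^m(1+\epsilon)^{-t}$, and hence $\|e_m\|_1\le Cr_1^m$.

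Let $P=\chi(Z)\otimes I$, where the size of the identity is determined by the context. The Toeplitz matrix $G_{12}P$ has the polynomial symbol

$$\chi(s)D_{12}+sC_1\operatorname{adj}(I-sA)B_2 ,$$

and $PG_{21}$ has an analogous one. Thus $\|P\|_*$, $\|G_{12}P\|_*$, and $\|PG_{21}\|_*$ are bounded independently of $N$.

Put $Y=P^{-1}\bar QP^{-1}$. Then

$$Y_{ij}=\sum_{\substack{m,n\ge0\\ m+n\le i-j}}e_me_n\bar Q_{i-m,j+n},\qquad \bar Q_{i+1,j+1}-\bar Q_{ij}=\frac{Q_{i+T,j+T}-Q_{ij}}T .$$

With $l=i-j+1$, it follows that

$$\|Y_{i+h,j+h}-Y_{ij}\|_1\le C\,l^2r_1^l\,\frac hT\,\|Q\|_1 \qquad(0\le h\le N-i).\tag{12}$$

Define $\hat Y_{ij}=Y_{i'j'}$, where $j',\dots,i'$ is the first occurrence in $\sigma$ of the word $\sigma_j\cdots\sigma_i$. Then $\hat Y\in\mathcal S_\sigma$. Moreover, $j-j'\le\Delta_\sigma(l)\le r^{-l}M_r(\sigma)$, so (12) yields

$$\|\hat Y-Y\|_*\le C\,\frac{M_r(\sigma)}T\,\|Q\|_1\sum_{l\ge1}l^2(r_1/r)^l ,$$

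and the series converges.

The matrix $\hat Q=P\hat YP$ is stable and belongs to $\mathcal S_\sigma$. It satisfies

$$\hat Q-\bar Q=P(\hat Y-Y)P,\qquad R(\hat Q)-R(\bar Q)=(G_{12}P)(\hat Y-Y)(PG_{21}).$$

Submultiplicativity gives the stated bound. ∎

*Theorem 5.2:* Fix a vehicle, a cost (3), and $r>\max(1,\rho_0)$. For every pattern $\sigma$ of length $N$ and every integer $T\ge1$,

$$\nu(\sigma)\le C\Big(1+\frac{M_r(\sigma)}T\Big)\nu_\triangle(N+T-1),$$

where $C$ is independent of $N$, $T$, and $\sigma$.

*Proof:* Combine Lemma 5.2 with (1) and (11), and take the infimum over $Q$. ∎

### C. Proof of Theorem 4.1

Let $r>\rho$, and take $T=\lceil M_r(\sigma)\rceil\ge N$ in Theorem 5.2. If $\nu_\triangle(N)=O(N^\alpha)$, then

$$\nu(\sigma)\le C\,M_r(\sigma)^\alpha .\tag{13}$$

Apply (5) and Lemma 4.1 with $r$ in place of $\rho$. Since $\beta_k$ is continuous in $\rho$, letting $r$ decrease to $\rho$ proves part 1).

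For part 2), take the vehicle (8). By Theorem 5.1, it satisfies the hypothesis of part 1). The matching lower bounds follow from (10), (5), and Lemma 4.1. ∎

*Remark:* Inequality (13) also holds for $\alpha=0$, so a bounded triangular cost implies a bounded Toeplitz cost. For $\alpha>1$, the choice $T=N$ gives $\nu_k(N)\le N^{\alpha-1+\beta_k+o(1)}$. Thus two types suffice for polynomial growth of (3) whenever any number of types does.

## VI. EXAMPLES WITH NEAREST-NEIGHBOR COUPLING ONLY

The open loop of (8) amplifies disturbances along the platoon. This is not needed for a large gap if performance is imposed as a constraint, or if $Q$ is not penalized. Consider the vehicle

$$\begin{aligned}z_i&=\lambda^2\phi\,w_i+\phi u_i^1-u_{i-1}^1+\lambda^2u_i^2,\\ y_i^1&=\phi w_i-w_{i-1},\qquad y_i^2=\lambda^2w_i .\end{aligned}\tag{14}$$

Here $\xi_{i+1}=(w_i,u_i^1)$, $A=0$, and $K=Q$. If $Q^{ab}$ denotes the map from $y^b$ to $u^a$, then

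$$R=\lambda^2\phi I+FQ^{11}F+\lambda^2(FQ^{12}+Q^{21}F)+\lambda^4Q^{22}.\tag{15}$$

By (6), the static controller

$$u_i^1=-(i+1)\,y_i^2,\qquad u_i^2=i\,y_i^1\tag{16}$$

gives $R=0$. It uses no communication, and it has $\|Q\|_1=N+1$.

### A. The Smallest Feasible Bound on the Parameter

Take $\phi=1/\rho$ with $\rho>1$, so that the open-loop $\ell_1$ norm is $\phi$. Fix $0\le\theta<1$, and impose the specification $\|R\|_1\le\theta\phi$.

Let $\gamma(\sigma)$ be the infimum of $\|Q\|_1$ over the stable $Q\in\mathcal S_\sigma$ that meet it. This is the threshold at which the bound on $Q$ in the auxiliary problem of [1] becomes feasible. Define $\gamma_k(N)$ and $\gamma_\triangle(N)$ in the same way as $\nu_k(N)$ and $\nu_\triangle(N)$.

*Theorem 6.1:* For this problem and every fixed $k\ge2$,

$$\gamma_1(N)=\rho^{N+o(N)},\qquad\gamma_k(N)=N^{\beta_k+o(1)},\qquad\gamma_\triangle(N)=\Theta(N).$$

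*Proof:* By (15), $R[2]=\phi I+VF+FX$, where $V=Q^{21}[0]$ and $X=Q^{11}[2]F+Q^{12}[0]\in\mathcal S_\sigma$. Each entry of $V$ or $X$ combines distinct coefficients from one row of $Q$, with weights of modulus at most one. It is therefore bounded by $\|Q\|_1$. Lemma 5.1 gives

$$\gamma(\sigma)\ge\frac{(1-\theta)(\rho-1)}{2\rho}\,M_\rho(\sigma).\tag{17}$$

The lower bounds follow from (17), (5), and Lemma 4.1.

For the upper bounds, take any stable $Q'\in\mathcal S_\sigma$ for the vehicle (8) with $p=0$ and $q=1$, and let $R'$ be its closed loop. At $\lambda=1$, equation (9) reads $FR'(1)=\phi I+Q'^1(1)F$. In (15), choose

$$Q^{21}=Q'^1(1),\qquad Q^{12}=-R'(1),\qquad Q^{11}=Q^{22}=0 .$$

Then $Q\in\mathcal S_\sigma$, $R=0$, and $\|Q\|_1\le\|R'\|_1+\|Q'\|_1$. Now apply part 2) of Theorem 4.1 with $\alpha=1$. ∎

For example, let $\rho=2$ and $N=30$. Controller (16) removes the disturbance with $\|Q\|_1=31$. By (17), a Toeplitz controller needs $\|Q\|_1\ge2^{26}$ merely to halve the open-loop norm.

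### B. A Platoon That Needs Almost All Types to Differ

*Theorem 6.2:* Take $\phi=\lambda$ in (14), and let $N\ge4$. The open-loop $\ell_1$ norm is $1$, and controller (16) gives $R=0$. If two of the vehicles $3,\dots,N$ have the same type, then every stabilizing controller with that pattern satisfies

$$\|R\|_1\ge1,\qquad\|R\|_\infty\ge\tfrac12 ,$$

whatever its order, gain, and message dimension.

*Proof:* Put $x_i=Q^{12}_{ii}[0]$, and apply (7) with $a=1$ to (15). For $i\ge4$, the terms ending in $F$ contribute multiples of $\lambda^4$ to $\pi_i(R)$, and so does the last term. Comparing coefficients of $\lambda^3$ gives

$$\sum_{d=0}^3R_{i,i-d}[3-d]=1+x_i-x_{i-1}\qquad(4\le i\le N).$$

If $\sigma_m=\sigma_n$ with $3\le m<n$, then $x_m=x_n$. Hence $x_i\ge x_{i-1}$ for some $i$ with $m<i\le n$. Four coefficients in row $i$ of $R$ then sum to at least $1$. That row has $\ell_1$ norm at least $1$ and $\mathcal H_2$ norm at least $1/2$. The $\mathcal H_2$ norm of a row is at most $\|R\|_\infty$. ∎

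The linear growth of the gains in (16) cannot be avoided in an example of this kind.

*Corollary 6.1:* Fix any vehicle. Suppose that, for each length $L$, there is a stable triangular $Q_L$ with $\|R(Q_L)\|_1\le\theta$, and that $\|Q_L\|_1=o(L)$. Then, at every length $N$, the infimum of $\|R\|_1$ over stabilizing Toeplitz controllers is at most $\theta$. The same holds with $\|R\|_\infty$ in place of $\|R\|_1$.

*Proof:* Fix $N$ and apply Lemma 5.2 to $Q_L$, with a constant pattern and $T=L-N+1$. The averaged closed loop has norm at most $\theta$, and the correction tends to zero as $L\to\infty$. ∎

## VII. CONCLUSION AND DISCUSSION

On a finite platoon, convexity and identical vehicles do not by themselves justify identical subcontrollers. With the Youla–Kucera parameter penalized, the Toeplitz restriction can turn an arbitrarily small power of $N$ into an exponential. A second type always restores polynomial growth, and the worst-case exponent is set by how well a word can encode its own positions. Without the penalty, the restriction can forfeit all the benefit of control.

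The examples are constructed worst cases with feedforward measurements and no sensor noise. They are not models of road vehicles. The lower bounds concern linear time-invariant subcontrollers, and a unit that counts its predecessors and retunes itself lies outside that class. Sharpness has been proved for fixed $k$ and rational $\alpha\in(0,1]$, up to the $o(\cdot)$ terms in (4). We do not claim it for $\alpha>1$, and bidirectional coupling has not been treated.

## APPENDIX

Put $\kappa=\ln k/\ln\rho$, so that $\beta_k-1=1/(e^\kappa-1)$. Throughout, $N$ is sufficiently large.

### A. Proof of the Lower Bound in Lemma 4.1

Let $H$ denote entropy in natural units. We use two standard facts [15].

- For a stationary process, the entropy of $l$ consecutive letters, divided by $l$, is nonincreasing in $l$.
- If $W$ and $W'$ take values in a set of size $m$, then $H(W\mid W')\le\ln2+\Pr(W\ne W')\ln m$. This is Fano's inequality.

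Let $\sigma$ have at most $k$ types, and put $M=M_\rho(\sigma)$. We may assume that $M\le N^{\beta_k}$. Choose $n$ with $2^n\le N/2<2^{n+1}$, and set $b=\lfloor\sqrt n\rfloor$ and $s=\lfloor n/b\rfloor-1$.

For $0\le j\le s$, partition $\{1,\dots,2^n\}$ into consecutive cells of length $n_j=2^{n-jb}\ge2^b$. These partitions are nested. Let $l_j$ be the least integer with $\rho^{l_j}n_j\ge M$. Then $1\le l_0\le\dots\le l_s=O(n)$, and so $l_s^2\le2^b$.

Let $x$ be uniform on $\{1,\dots,2^n\}$, and let $U_j$ be its cell at level $j$. For $l\le l_s$, let $W_l$ be the word of length $l$ that starts at $x$.

*Step 1: A word nearly determines its cell.* We have $\Delta_\sigma(l_j)\le M\rho^{-l_j}\le n_j$. The starting points of a given word of length $l_j$ therefore meet at most two cells of level $j$. For $1\le j\le s$, it follows that

$$\begin{aligned}H(W_{l_j}\mid U_{j-1})-H(W_{l_j}\mid U_j)&=H(U_j\mid U_{j-1})-H(U_j\mid W_{l_j},U_{j-1})\\&\ge(b-1)\ln2 .\end{aligned}\tag{18}$$

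*Step 2: Entropy per letter nearly decreases.* Fix $j$. Let $W'_l$ be the word of length $l$ read from $x$ cyclically inside the cell $U_j$. Given $U_j$, this reading is a stationary process, so $H(W'_l\mid U_j)/l$ is nonincreasing in $l$.

Moreover, $\Pr(W_l\ne W'_l)\le l/n_j$. For $l\le l_s$, Fano's inequality in both directions gives

$$|H(W_l\mid U_j)-H(W'_l\mid U_j)|\le\ln2+\frac{l^2}{n_j}\ln k\le\ln(2k).$$

Hence, for $j<s$,

$$\frac{H(W_{l_j}\mid U_j)}{l_j}\ge\frac{H(W_{l_{j+1}}\mid U_j)}{l_{j+1}}-\frac{2\ln(2k)}{l_j}.\tag{19}$$

*Step 3: Summation over the levels.* Put $h_j=H(W_{l_j}\mid U_{j-1})/l_j$ for $1\le j\le s$, and put $h_{s+1}=0$. Let $\tau=b\ln2$ and $c=\ln(8k^2)$. By (18) and (19),

$$h_j-h_{j+1}\ge\frac{\tau-c}{l_j}\qquad(1\le j\le s).$$

For $j=s$, only (18) is needed.

We have $h_1\le\ln k$. Also $l_j\ln\rho\le\mu+j\tau$, where $\mu=\ln(\rho M/2^n)>0$. Summing over $j$ and comparing with an integral, we obtain

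$$\kappa\ge\Big(1-\frac c\tau\Big)\sum_{j=1}^s\frac{\tau}{\mu+j\tau}\ge\Big(1-\frac c\tau\Big)\ln\Big(1+\frac{s\tau}{\mu+\tau}\Big).$$

As $N\to\infty$, we have $\tau\to\infty$, $s\tau=(1-o(1))\ln N$, and $\mu+\tau=\ln(M/N)+o(\ln N)$. Therefore

$$\ln\frac MN\ge\Big(\frac1{e^\kappa-1}-o(1)\Big)\ln N ,$$

uniformly in $\sigma$. That is, $M\ge N^{\beta_k-o(1)}$. ∎

### B. Proof of the Upper Bound in Lemma 4.1

The pattern will spell out its own position, repeating the leading digits more often than the trailing ones.

Fix $\delta>\beta_k-1$, so that $\ln(1+1/\delta)<\kappa$. Fix an integer $s\ge2$ with

$$\ln(1+1/\delta)<(1-1/s)\kappa .\tag{20}$$

Let $n$ be the least multiple of $s$ with $2^n\ge N$, and define

$$\Lambda=\frac{n\ln2}{\ln\rho},\qquad b=\lceil\sqrt n\rceil,\qquad p_j=\Big\lceil\frac{(\delta+j/s)\Lambda}{b}\Big\rceil\quad(1\le j\le s).$$

*Step 1: Packets.* Use the alphabet $\{0,\dots,k-1\}$. The pattern is a concatenation of packets of length $b$, numbered $t=0,1,\dots$, and it is cut off after $N$ letters.

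In each packet, positions $1,\dots,s$ hold $0$. Position $b$ and positions $s+1,2s+1,\dots$ hold $1$. The other positions, at least $(1-1/s)b-s-1$ in number, hold data. Whatever the data, $s$ consecutive zeros occur only at the start of a packet.

*Step 2: Data.* The *address* of packet $t$ is $\lfloor t/p_s\rfloor$, which is less than $2^n$. Write it in the $n$-bit reflected Gray code. In this code, consecutive integers differ in one bit, and the first $m$ bits of the codeword of $a$ determine $\lfloor a/2^{n-m}\rfloor$.

Split the bit positions, most significant first, into $s$ groups of size $n/s$. Split group $j$ into pieces numbered $0,\dots,p_j-1$, each of size at most $\lceil n/(sp_j)\rceil$. For every $j$, packet $t$ carries two fields of fixed width:

- the residue of $t$ modulo $2p_j$;
- the bits of its coded address that lie in piece $t\bmod p_j$ of group $j$.

The number of bits required is

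$$\sum_{j=1}^s\frac n{sp_j}+O(\ln n)\le\frac{b\log_2\rho}s\sum_{j=1}^s\frac1{\delta+j/s}+O(\ln n)\le b\,(\log_2\rho)\ln(1+1/\delta)+O(\ln n).$$

The data positions can hold $(1-1/s)\kappa\,b\log_2\rho-O(1)$ bits. By (20), the data fit. Fix one injective encoding for all packets.

*Step 3: Locating a word.* Put $l_j=(p_j+1)b$ for $1\le j\le s$, and $l_0=0$. Consider a word of length $l_j$, $j\ge1$, that occurs in $\sigma$. Its first run of $s$ zeros marks the first packet that starts inside it. That packet and the next $p_j-1$ lie entirely inside the word.

Since $p_1\le\dots\le p_j$, these packets supply every piece of groups $1,\dots,j$, and the residues identify the pieces. Assemble these groups from the first copy of each piece. The result depends only on the word.

Because $p_j\le p_s$, the packets have at most two addresses, and these are consecutive. Their codewords differ in one bit, so the assembled string is a prefix of one of the codewords. The word thus determines an interval of $2^{n(1-j/s)}p_sb$ positions that each of its occurrences meets. As $p_sb$ and $l_j$ are $O(n)$, we get

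$$\Delta_\sigma(l_j)\le Cn\,2^{n(1-j/s)}.\tag{21}$$

This also holds for $j=0$.

When $j=s$, the word determines an integer $a$ that is the address of one of these packets. The number $t$ of the first packet then satisfies $|t-ap_s|<p_s$. Since $t\bmod2p_s$ is known, $t$ is determined, and so is the position of the word. Hence $\Delta_\sigma(l_s)=0$.

*Step 4: The index.* We have $l_j\le(\delta+j/s)\Lambda+2b$ and $\rho^\Lambda=2^n\le2^sN$. By (21) and the monotonicity of $\Delta_\sigma$,

$$M_\rho(\sigma)\le\max_{0\le j<s}\rho^{l_{j+1}}\Delta_\sigma(l_j)\le Cn\,\rho^{2b}\,2^{n(1+\delta+1/s)}=N^{1+\delta+1/s+o(1)} .$$

The number $\delta$ can be taken arbitrarily close to $\beta_k-1$, and $s$ can then be taken arbitrarily large. The upper bound follows. ∎
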